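# Sorted forecast errors and their distance from independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform reliability tests sort the errors of a forecasting system by the value of the forecast and examine their cumulative sums. Since forecasts react to earlier errors, sorting makes independent errors dependent, although the Wiener limit of the sums shows no trace of this. We ask how much dependence there is when the forecasts follow a contracting scalar recursion. The sorted errors become exactly independent if an archive of length $n$ is cut at about $\log n$ random times and the pieces after the first are closed into periodic orbits. As a consequence, moving $O(\log^2 n)$ entries suffices to make them independent, and for bounded errors the Wiener approximation holds at the optimal rate $\log n/\sqrt n$. For additive noise, the sorted hits of a quantile forecast are asymptotically independent in total variation, whereas the sorted errors of a mean forecast are not. If errors are rounded and the rank of the next forecast is recorded, the transition between these two behaviours occurs at precision $1/n$.

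## 1 Introduction

An assessment of reliability usually begins with sorting. The cases in the archive are arranged by forecast value, and one looks for stretches in which the errors are systematically positive or negative. Bröcker (2020) turns this into a test by taking the largest cumulative sum of the sorted errors. For unit lead time and under regularity conditions, he shows that these sums obey the same functional central limit theorem as for independent data (see also Koul and Stute, 1999). He then uses this insensitivity to dependence to motivate a resampling check. The same sorting underlies the arranged autoregressions of Petruccelli and Davies (1986) and Tsay (1989).

For independent cases much more is true: errors that are independent of the forecasts remain exactly independent after sorting (Bhattacharya, 1974). In a time series this argument fails, because each error moves the later forecasts and thereby changes the arrangement. The effect can be drastic. Qiao and Zhao (2025) describe a reliable, non-stationary forecaster whose sorted errors are all positive up to some point and all negative afterwards. A functional central limit theorem excludes such behaviour on a large scale, but it says nothing about runs, short windows or the extreme forecasts.

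This paper asks whether the sorted errors are *themselves* close to an independent sequence. We answer the question for forecasts generated by a scalar recursion, a class containing the mean and quantile forecasts in Bröcker's autoregressive experiments. To our knowledge, neither independence in total variation nor a logarithmic coupling has been established for the sorted errors of such systems.

The main tool extends an idea from the combinatorics of words. Sorting letters by their context is the transform of Burrows and Wheeler (1994). It is closely related to the bijection of Gessel and Reutenauer (1993) between words and multisets of primitive necklaces. For the simple random walk, Assaf, Forman and Pitman (2013) sort the increments by the current level and invert this operation with the help of one additional index. We show that a correspondence of this kind exists for arbitrary contractions of an interval, which may overlap, reverse orientation or fail to be monotone.

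Section 2 introduces the setting, and Section 3 describes the results. Examples follow in Section 4, and Section 5 concludes. Precise statements and proofs are in Appendices A, B and C.

## 2 Forecast recursions and sorted records

For verifications $Y_k$ and forecasts $f_k$, the uniform tests are based on
$$
\mathbf U_n(\zeta)=\frac1n\sum_{k=1}^n\phi_k\,\mathbb 1_{\{f_k\le\zeta\}} .
$$
Here $\phi_k=Y_k-f_k$ for mean forecasts. For quantile forecasts of level $\alpha$ we have $\phi_k=\mathbb 1_{\{Y_k\le f_k\}}-\alpha$, and the indicator is called a *hit*.

We assume that $f_k$ is a strictly increasing function of a state $x_k$ in a closed interval $I\subset\mathbb R$, possibly unbounded, and that
$$
x_{k+1}=T(x_k,R_k),\qquad \phi_k=\phi(R_k). \tag{1}
$$
The maps $T$ and $\phi$ are measurable and $x_1$ is fixed. The innovations $R_1,R_2,\dots$ are independent copies of a random element $R$. If $\mathbb E\phi(R)=0$, the forecasts are reliable given the entire past.

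Let $\pi$ be the permutation with $x_{\pi(1)}\le\dots\le x_{\pi(n)}$. Throughout, ties are broken uniformly at random. We call
$$
\mathbf Z_n=(R_{\pi(1)},\dots,R_{\pi(n)})
$$
the *sorted record*. Applying $\phi$ to its entries gives the successive jumps of $n\mathbf U_n$.

At the end of the archive there is one outstanding forecast $f_{n+1}$, issued but not yet verified. Inserting a symbol $\star$ into $\mathbf Z_n$ at the rank of this forecast gives the *marked record* $\mathbf Z_n^\star$.

We compare these records with $\mathbf R_n=(R_1,\dots,R_n)$ and with $\mathbf R_n^\star$, which is $\mathbf R_n$ with $\star$ inserted independently at one of the $n+1$ places, chosen uniformly. The records would have these laws if the states were independent and identically distributed, and independent of the innovations.

## 3 Methodology and main results

### 3.1 Closing the archive into loops

Choose random *cuts* $0\le s_0<s_1<\dots<s_{N-1}=n$, independently of the innovations, as follows. The first cut is uniform on $\{0,\dots,n\}$. As long as $s_i<n$, the next cut is uniform on $\{s_i+1,\dots,n\}$. This divides the archive into $N\approx\log n$ blocks, of which the first may be empty.

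On the first block $\{1,\dots,s_0\}$ we keep the states, putting $y_k=x_k$, and we regard $x_{s_0+1}$ as the outstanding state. On each later block $\{s+1,\dots,s'\}$ we replace the states by the periodic orbit driven by the same innovations:
$$
y_{k+1}=T(y_k,R_k)\quad(s<k<s'),\qquad y_{s+1}=T(y_{s'},R_{s'}). \tag{2}
$$
For contractions this orbit exists and is unique, and we call it a *loop*. The states $y_k$ with their innovations, together with the outstanding state, form the *looped archive*.

Our first result (Theorem 1) is that **the marked record of the looped archive has exactly the law of $\mathbf R_n^\star$.** This holds for every $n$ and every distribution of the innovations.

With probability $1/(n+1)$ there are no loops, and the looped archive is the actual one. Hence
$$
\mathbb P(\mathbf Z_n^\star\in B)\le(n+1)\,\mathbb P(\mathbf R_n^\star\in B)\qquad\text{for all measurable }B. \tag{3}
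$$
Every tail bound for independent errors therefore applies to the sorted errors, at the price of a factor $n+1$.

Sorting also loses no information. In the absence of ties, the marked record determines the whole archive in temporal order, even though it contains neither times nor forecast values.

### 3.2 Moving a few entries

The states $y_k$ and $x_k$ differ appreciably only just after a cut. This leads to Theorem 2: with probability $1-O(1/n)$, **the sorted record is turned into an independent sequence by moving $O(\log^2n)$ entries.** Contraction is here needed only on average, provided that the maps are non-expansive in a suitable coordinate.

Suppose that $\phi$ is bounded and centred with variance $G>0$, as it is for quantile forecasts. Put $\mathbf V_n=\sqrt{n/G}\,\mathbf U_n$ and $\tau_n=\sup_\zeta|\mathbf V_n(\zeta)|$, and let $F_n$ be the empirical distribution function of the forecasts. Corollary 1 provides Wiener processes $W_n$ with
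$$
\mathbb E\sup_\zeta\big|\mathbf V_n(\zeta)-W_n(F_n(\zeta))\big|\le C\,\frac{\log n}{\sqrt n}. \tag{4}
$$
This is the rate known for independent data, and it cannot be improved. Writing $\mathscr K$ for the distribution function of $\sup_{[0,1]}|W|$, where $W$ is a Wiener process, we also obtain
$$
\sup_t\big|\mathbb P(\tau_n\le t)-\mathscr K(t)\big|\le C\,\frac{\log^2n}{\sqrt n}. \tag{5}
$$

### 3.3 Can any test detect the dependence?

Moving even one entry may be detectable, so total variation requires a different argument. We now take $T(x,r)=b(x)+r$, with a contraction $b$ and a smooth, positive innovation density. Write $[r]_\delta=\delta\lceil r/\delta\rceil$ for rounding to precision $\delta\in(0,1]$. Records are rounded entry by entry, and $\star$ is left in place. Theorem 3 shows that
$$
d_{TV}\big([\mathbf Z_n^\star]_{\delta_n},[\mathbf R_n^\star]_{\delta_n}\big)\longrightarrow
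\begin{cases}0&\text{if }n\delta_n\to\infty,\\ 1&\text{if }n\delta_n\to0,\end{cases} \tag{6}
$$
where $d_{TV}$ is the total variation distance between the laws. Without rounding, the dependence remains detectable even if $\star$ is withheld:
$$
\liminf_{n\to\infty}d_{TV}(\mathbf Z_n,\mathbf R_n)>0. \tag{7}
$$

**Conditional quantile forecasts.** A hit has the form $\mathbb 1_{\{R_k\le q\}}$. After replacing $b$ by $b+q$ and $R$ by $R-q$, it is a function of $[R_k]_1$. By (6), the sorted hits converge in total variation to independent Bernoulli($\alpha$) trials.

Any test based on the sorted hits may therefore be calibrated by simulating such trials. The error in its size tends to zero *uniformly over all tests*, including those based on runs, scans over short windows, standardised suprema or isotonic regression. By conditioning, this remains true for a stationary initial state.

**Conditional mean forecasts.** Here $\phi(r)=r$, and (7) says that the jumps of $\mathbf U_n$ do not become independent in total variation. They do after rounding to any precision much coarser than $1/n$.

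## 4 Examples

### 4.1 An archive of length two

Let $T(x,r)=x/2+r$ and $x_1=0$, and suppose that the innovations take the values $u=1$ and $v=-3$ in some order. There are six equally likely looped archives.

| First block | Loops | State of $u$ | State of $v$ | State of $\star$ | Marked record |
|---|---|---|---|---|---|
| $u,v$ | none | $0$ | $1$ | $-5/2$ | $\star\,u\,v$ |
| $v,u$ | none | $-3$ | $0$ | $-1/2$ | $u\star v$ |
| $u$ | $(v)$ | $0$ | $-6$ | $1$ | $v\,u\,\star$ |
| $v$ | $(u)$ | $2$ | $0$ | $-3$ | $\star\,v\,u$ |
| empty | $(u\,v)$ | $-10/3$ | $-2/3$ | $0$ | $u\,v\,\star$ |
| empty | $(u)(v)$ | $2$ | $-6$ | $0$ | $v\star u$ |

Every arrangement occurs exactly once. The two actual archives, in the first two rows, both put $u$ before $v$.

### 4.2 Autoregressive and volatility forecasts

For $Y_k=aY_{k-1}+R_k$ with $0<a<1$ and Gaussian noise, take $x_k=Y_{k-1}$. Mean and quantile forecasts are increasing functions of $x_k$, and all three theorems apply. The same holds if $aY_{k-1}$ is replaced by a strictly increasing contraction of $Y_{k-1}$.

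For the Gaussian ARMA(1,1) model $Y_k=aY_{k-1}+R_k+\beta R_{k-1}$, the mean forecast satisfies $x_{k+1}=ax_k+(a+\beta)R_k$. This model is covered as well if $|a|<1$ and $a+\beta\ne0$.

For the GARCH(1,1) model $Y_k=\sqrt{x_k}\,R_k$, we have $T(x,r)=\beta_0+(\beta_1+\beta_2r^2)x$ on $[\beta_0,\infty)$, with $\beta_0,\beta_2>0$ and $\beta_1\ge0$. Quantile forecasts have the form $q\sqrt{x_k}$, where we assume $q\neq0$; a negative $q$ merely reverses the order. Suppose that $R$ has a bounded density and finite variance, and that $\mathbb E\log(\beta_1+\beta_2R^2)<0$. Then Assumption 2 below holds with $\theta=\log$ and small $p$. Thus (4) and (5) apply to these value-at-risk forecasts.

## 5 Conclusions

For scalar forecast recursions, the insensitivity of uniform reliability tests to temporal dependence has an exact combinatorial explanation, and it extends far beyond the functional central limit theorem. For additive noise, it covers every test based on the sorted hits of a quantile forecast. It stops short of the unrounded errors of a mean forecast.

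Several questions remain. The second half of (6) uses the rank of the outstanding forecast; without it, we have proved detectability only for unrounded errors. We give no rate in the first half of (6) and have not treated the window $\delta_n\asymp1/n$. For probability forecasts the error depends on the state as well as the innovation, so that our results concern the innovations only. Finally, sorting multi-dimensional states by a scalar forecast is a discontinuous operation, and that case requires another method.

## A The exact identity

**Assumption 1.** For each $r$, the map $T(\cdot,r):I\to I$ has a Lipschitz constant less than one.

**Theorem 1.** *Under Assumption 1, the marked record of the looped archive has the law of $\mathbf R_n^\star$, and (3) holds. If $x_1,\dots,x_{n+1}$ are distinct, then $\mathbf Z_n^\star$ determines $(x_k,R_k)$ for every $k\le n$.*

*Proof.* Fix the values of the innovations. Put $T_k=T(\cdot,R_k)$ for $1\le k\le n$, and let $T_0$ be the constant map with value $x_1$. The label $0$ will stand for $\star$.

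Call $y\in I^{\{0,\dots,n\}}$ *balanced* if $(T_k(y_k))_k$ is a rearrangement of $y$. A permutation $\sigma$ of the labels *links* $y$ if $y_{\sigma(k)}=T_k(y_k)$ for all $k$. A permutation $\omega$ *sorts* $y$ if $y_{\omega(0)}\le\dots\le y_{\omega(n)}$.

Each $\sigma$ links exactly one vector, by Banach's theorem in the maximum norm, and this vector is balanced.

Each $\omega$ sorts exactly one balanced vector. Indeed, $y$ is balanced and sorted by $\omega$ if and only if $\xi_i=y_{\omega(i)}$ solves
$$
\xi=\operatorname{sort}\big(T_{\omega(0)}(\xi_0),\dots,T_{\omega(n)}(\xi_n)\big). \tag{8}
$$
Increasing rearrangement does not increase distances in the maximum norm, so the right hand side is again a contraction.

If a balanced vector takes its distinct values with multiplicities $m_1,m_2,\dots$, then exactly $\prod m_i!$ permutations link it, and exactly $\prod m_i!$ permutations sort it. Now choose $\sigma$ uniformly, let $y$ be the vector it links, and choose $\omega$ uniformly among the permutations sorting $y$. Every $\omega$ then has probability $1/(n+1)!$, whatever the values of the innovations. With $R_0:=\star$, the sequence $(R_{\omega(i)})_i$ therefore has the law of $\mathbf R_n^\star$.

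It remains to recognise the looped archive. List the labels $\sigma(0),\sigma^2(0),\dots$, stopping just before $0$. Then list the other cycles, starting each from the smallest label not yet used. In a uniform permutation, the cycle of a given label has uniform length, and given that cycle the remainder is uniform. The ends of the listed blocks thus have the law of the cuts.

The list is independent of the innovations. Relabelling them according to it therefore leaves them independent copies of $R$, independent of the cuts. The linking equations become (1) on the first block, with outstanding state $y_0$, and (2) on the others. This proves the first claim, and restricting to $\{s_0=n\}$ gives (3).

Finally, the actual archive is linked by the cycle $(0\,1\,\cdots\,n)$. Its sorted states solve (8), which involves only $\mathbf Z_n^\star$. If they are distinct, we find $R_1$ at the place where $\xi_i=x_1$, compute $x_2$, and continue. ∎

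For a finite family of increasing maps with disjoint ranges, the sorting in (8) is the standard permutation of a word. In that case the argument reduces to the correspondence of Gessel and Reutenauer.

The proof identifies $N$ with the number of cycles of a uniform permutation of $n+1$ points. We will use two classical facts about such permutations (Arratia, Barbour and Tavaré, 2003). First, $\mathbb E2^N=n+2$. Second, the probability of having no cycle of length at most $L$ tends to $\exp(-\sum_{\ell\le L}1/\ell)\le1/L$.

## B Coupling with an independent sequence

**Assumption 2.** There is a $p\in(0,1]$ such that the following hold.

1. The map $T(\cdot,r)$ is $A(r)$-Lipschitz, with $\mathbb EA(R)^p<1$ and $\mathbb E|T(x_1,R)|^p<\infty$.
2. There is an increasing homeomorphism $\theta$ from $I$ onto a closed interval with $|\theta(T(x,r))-\theta(T(y,r))|\le|\theta(x)-\theta(y)|$ for all $x,y,r$.
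3. We have $\mathbb P(|T(x,R)-y|\le\epsilon)\le C\epsilon^p$ for all $x\in I$, $y\in\mathbb R$ and $\epsilon>0$.

Here and below, $C$ and $c$ denote positive constants that do not depend on $n$.

**Theorem 2.** *Under Assumption 2, for each $n\ge2$ there is a random permutation $\tilde\pi$, on an enlarged probability space, such that $(R_{\tilde\pi(i)})_{i\le n}$ has the law of $\mathbf R_n$ and the following hold.*

*(a) With probability at least $1-C/n$, the lists $\pi$ and $\tilde\pi$ agree after the same set of at most $C\log^2n$ indices has been deleted from both.*

*(b) $\mathbb E\max_j\big|\pi(\{1,\dots,j\})\,\triangle\,\tilde\pi(\{1,\dots,j\})\big|\le C\log n$.*

*Proof.* Normalise $\theta(x_1)=0$ and put $T^\epsilon=\theta^{-1}\big((1-\epsilon)\,\theta\circ T\big)$. In the coordinate $\theta$, these maps satisfy Assumption 1. Let $y_k^\epsilon$ be the states of their looped archive, and let $\tilde\pi$ sort $y_1^\epsilon,\dots,y_n^\epsilon$. By Theorem 1, $(R_{\tilde\pi(i)})_i$ has the required law for any fixed $\epsilon\in(0,1)$.

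*Comparison of the states.* Call a block *regular* if it is the first block, or if the product of the $A(R_k)$ over it is at most $1/2$. On a later regular block, (2) has a unique solution $y$ for the original map $T$. In the maximum norm over the block,
$$
\|\theta(y^\epsilon)-\theta(y)\|\le(1-\epsilon)\|\theta(y^\epsilon)-\theta(y)\|+\epsilon\|\theta(y)\| .
$$
Thus $\theta(y^\epsilon)$ stays bounded as $\epsilon\to0$. Every limit point of $y^\epsilon$ solves (2), so $y^\epsilon\to y$. On the first block, $y_k^\epsilon\to y_k=x_k$.

Fix $\lambda\in(0,1)$ with $\mathbb EA(R)^p\le\lambda$, and put $\gamma=\lambda^{1/(2p)}$. Let $d_k$ be the number of indices preceding $k$ in its block. The inequality
$$
|x_{k+1}-x_1|\le A(R_k)|x_k-x_1|+|T(x_1,R_k)-x_1|
$$
gives $\sup_k\mathbb E|x_k|^p<\infty$. On a later regular block $\{s+1,\dots,s'\}$ we have $|y_{s+1}-x_{s+1}|\le2|x_{s'+1}-x_{s+1}|$, and hence
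$$
|y_k-x_k|\le2|x_{s'+1}-x_{s+1}|\prod_{s<i<k}A(R_i).
$$
Given the cuts, the right hand side has a moment of order $p/2$ bounded by $C\lambda^{d_k/2}$, by the Cauchy–Schwarz inequality. The block is irregular with probability at most $2\lambda^{d_k}$.

Call $k$ *bad* if its block is irregular or $|y_k-x_k|>\gamma^{d_k}/2$. Markov's inequality yields
$$
\mathbb P(k\text{ is bad}\mid\text{cuts})\le C\lambda^{d_k/4}. \tag{9}
$$
Choose $\epsilon=\epsilon(n)$ so small that, with probability at least $1-1/n$, we have $|y_k^\epsilon-y_k|\le\gamma^n/2$ on all regular blocks. On this event,
$$
|y_k^\epsilon-x_k|\le\gamma^{d_k}\qquad\text{for all }k\text{ that are not bad}. \tag{10}
$$

*Part (a).* Delete the indices with $d_k<D$, where $D$ is an integer of order $\log n$. There are at most $DN$ of them, and $N\le2\log_2(n+2)$ with probability at least $1-1/n$. By (9), no remaining index is bad, except with probability $Cn\lambda^{D/4}$. By Assumption 2.3, all gaps between the $x_k$ exceed $2\gamma^D$, except with probability $Cn^2\gamma^{pD}$. Both probabilities are $O(1/n)$ if $D/\log n$ is a large enough constant. The claim follows from (10).

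*Part (b).* Put $\nu(\zeta)=\#\{k\le n:|x_k-\zeta|\le\gamma^{d_k}+n^{-1/p}\}$. Given the cuts and the past, an index $k\ge2$ is counted with probability at most $C(\gamma^{pd_k}+1/n)$. These bounds sum to at most $CN$, so that
$$
\mathbb E(e^{\nu(\zeta)}\mid\text{cuts})\le e^{CN}.
$$
Let $\Gamma$ be a grid of mesh $n^{-1/p}$ covering $[-n^{2/p},n^{2/p}]$. Jensen's inequality gives
$$
\mathbb E\max_\Gamma\nu\le\log|\Gamma|+C\,\mathbb EN\le C\log n .
$$

Outside an event of probability $C/n$, (10) holds and all $x_k$ lie in the range of the grid. Take $\zeta=x_{\pi(j)}$. The states are almost surely distinct, so $\pi(\{1,\dots,j\})=\{k:x_k\le\zeta\}$. This set differs from $\{k:y_k^\epsilon\le\zeta\}$ in at most
$$
M=\max_\Gamma\nu+\#\{\text{bad indices}\}
$$
elements. The latter set is an initial segment of $\tilde\pi$, and its length is within $M$ of $j$. The symmetric difference in (b) is therefore at most $2M$, and $\mathbb EM\le C\log n$ by (9). On the exceptional event we use the bound $n$. ∎

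**Corollary 1.** *Under Assumption 2, let $\phi$ be bounded and centred with variance $G>0$. Then (4) and (5) hold, and the order in (4) is optimal.*

*Proof.* Let $S_j$ be the partial sums of $\phi(R_{\tilde\pi(i)})/\sqrt G$. By Komlós, Major and Tusnády (1975, 1976), there is a Wiener process $W$ with
$$
\mathbb P\Big(\max_{j\le n}|S_j-W(j)|>C\log n+u\Big)\le Ce^{-cu}\qquad(u\ge0).
$$
Together with Theorem 2(b), this gives (4) for $W_n(t)=W(nt)/\sqrt n$.

On the event in Theorem 2(a), we have $|\sqrt n\,\tau_n-\max_j|S_j||\le C\log^2n$. Moreover, $\max_j|S_j|$ is within $C\log n$ of $\sup_{[0,n]}|W|$ with probability at least $1-C/n$. Since $\mathscr K$ has a bounded density, (5) follows.

For optimality we use the argument of Erdős and Rényi (1970). Divide the ranks into windows of length $m=\lceil\eta\log n\rceil$. The sum of the errors over any window is at most $Cm$. With probability tending to one, a Wiener process has an increment exceeding $\sqrt{m\log n}$ over one of the windows. For small fixed $\eta$, the difference is at least $c\log n$. ∎

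## C Total variation

**Assumption 3.** We have $I=\mathbb R$ and $T(x,r)=b(x)+r$, where $b$ is $\rho$-Lipschitz for some $\rho\in(0,1)$. The innovation $R$ has finite variance and a positive Lipschitz density $g$ with $g'\in L^1$.

**Theorem 3.** *Under Assumption 3, both limits in (6) hold for $\delta_n\in(0,1]$, and (7) holds.*

For the first limit, we splice the loops into the first block at places where their states nearly agree with those of the block. This leaves the record unchanged once it has been rounded. Merging cycles by an exchange of successors is a standard device; Giuliani et al. (2019) use it to study the end marker of the Burrows–Wheeler transform. For unordered samples, de Bernardini, Gallesco and Popov (2016) bound the distance between a Markov chain and an independent sequence uniformly in $n$. Here we compare with the looped archive instead, and need the distance to vanish.

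### C.1 Preliminaries

Let $K(x,y)=g(y-b(x))$ be the transition density and $K_d$ the $d$-step density. We use the same symbols for the associated operators, with $K_0$ the identity.

Two trajectories with the same innovations approach each other by a factor $\rho$ per step. Hence there is an ergodic stationary solution with finite variance, and $\sup_k\mathbb Ex_k^2<\infty$. We have $K_d(x,y)=\mathbb Eg(y-b(X))$, where $X$ is the state $d-1$ steps after $x$. It follows that the stationary density $\mu$ is positive and Lipschitz, and that for $d\ge1$
$$
\begin{gathered}
K_d\le\|g\|_\infty,\qquad|K_d(x,y)-K_d(x',y)|\le C\rho^d|x-x'|,\\
|K_d(x,y)-\mu(y)|\le C\rho^d(1+|x|).
\end{gathered} \tag{11}
$$

Consider a loop $y=(y_1,\dots,y_\ell)$, with $y_{\ell+1}=y_1$. The map from $y$ to its innovations $(y_{u+1}-b(y_u))_u$ is a Lipschitz bijection of $\mathbb R^\ell$. The loop therefore has the density
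$$
J(y)\prod_{u=1}^\ell K(y_u,y_{u+1}),\qquad J(y)=1-\prod_{u=1}^\ell b'(y_u),\qquad|J-1|\le\rho^\ell. \tag{12}
$$
This law is invariant under rotation of the indices. By (11), its one- and two-dimensional marginal densities are bounded uniformly in $\ell$.

**Lemma 1.** *Let $\mathcal G_t$ be generated by $x_1,\dots,x_t$ and possibly by further data independent of the chain. For $t$ in a set of $m$ times, let $\varphi_t$ be a $\mathcal G_{t-L_t}$-measurable random function, where the lags $1\le L_t<t$ are deterministic. Suppose that $\|\varphi_t\|_1\le1$ and $\mathbb E\|\varphi_t\|_2^2\le V$, the norms referring to Lebesgue measure. Then*
$$
\mathbb E\Big|\sum_t\Big(\varphi_t(x_t)-\int\varphi_t\mu\Big)\Big|\le C\sqrt{m(1+V)}+C\sum_t\rho^{L_t}.
$$

*Proof.* For $0\le d<L_t$, put
$$
M_{t,d}=K_d\varphi_t(x_{t-d})-K_{d+1}\varphi_t(x_{t-d-1}),
$$
and put $M_{t,d}=0$ otherwise. For fixed $d$ these are martingale differences in $t$. We have $\mathbb EM_{t,0}^2\le\|g\|_\infty V$. For $d\ge1$ the function $K_d\varphi_t$ is $C\rho^d$-Lipschitz, so $\mathbb EM_{t,d}^2\le C\rho^{2d}$. Summing the $L^2$ norms of $\sum_tM_{t,d}$ over $d$ gives the first term. What remains is $\sum_t\big(K_{L_t}\varphi_t(x_{t-L_t})-\int\varphi_t\mu\big)$, which is bounded by (11). ∎

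### C.2 Absorption of loops

Write $\delta=\delta_n$. A *path of length $m$* is a trajectory $x_1,\dots,x_{m+1}$ of (1). Its *inventory* is the unordered collection of the pairs $(x_k,[R_k]_\delta)$, $k\le m$, together with $(x_{m+1},\star)$. The inventory of a loop is defined likewise, without $\star$. The rounded marked record of an archive is a function of its inventory.

Let $H_m$ and $\Lambda_\ell$ be the laws of the inventories of a path of length $m$ and of a loop of length $\ell$. Convolution $*$ denotes the union of independent inventories. For signed measures, $\|\cdot\|$ is the supremum of the integrals of measurable functions $F$ with $|F|\le1$. Put
$$
D_{s,\ell}=H_{s-\ell}*\Lambda_\ell-H_s .
$$

**Lemma 2.** *Suppose that $n\delta\to\infty$, and fix $\eta>0$.*

*(i) For fixed $\ell$, we have $\|D_{s,\ell}\|\to0$ uniformly in $\eta n+\ell\le s\le n$.*

*(ii) Let $n\delta\ge1$ and $1\le L\le s\le n$. Let the weights $v_\ell\in[0,1/L]$ vanish unless $L\le\ell<2L$ and $s-\ell\ge\eta n$. Then $\|\sum_\ell v_\ell D_{s,\ell}\|\le C_\eta L^{-1/3}$.*

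*Proof.* Let $\chi$ be Lipschitz and compactly supported, with $0\le\chi\le1$ and $\bar\chi=\int\chi\mu>0$. Put $\psi=\chi/\mu$, which is bounded. For $0<h\le\delta$, let $\Delta_h$ be the uniform density on $[-h,h]$, and define
$$
w(y,x)=\psi(y)\Delta_h(x-y),\qquad\text{so that}\qquad\int w(y,x)\mu(x)\,dx=\chi(y)+O(h).
$$
Constants may depend on $\chi$ and $\eta$. Let $x$ be a path of length $m=s-\ell$, let $y$ be an independent loop of length $\ell$, and let $z$ be a path of length $s$. Write $J_t=J(z_t,\dots,z_{t+\ell-1})$.

*Splicing.* We claim that for any function $F$ of the inventory with $|F|\le1$, and for $2\le t\le m+1$,
$$
\big|\mathbb E[F(x,y)\,w(y_1,x_t)]-\mathbb E[F(z)\,w(z_t,z_{t+\ell})J_t]\big|\le Ch/\delta. \tag{13}
$$
Consider the spliced trajectory
$$
\hat z=(x_1,\dots,x_{t-1},y_1,\dots,y_\ell,x_t,\dots,x_{m+1}).
$$
Only the innovations attached to $x_{t-1}$ and $y_\ell$ have changed, and where $w\ne0$ they have changed by at most $h$. The inventory is thus preserved unless one of these two innovations lies within $h$ of $\delta\mathbb Z$. Since $g'\in L^1$, each does so with probability at most $Ch/\delta$. The conditional expectations of $w(y_1,x_t)$ given $x$, and given $y$, are bounded. Replacing $F(x,y)$ by $F(\hat z)$ therefore costs at most $Ch/\delta$.

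By (12), the density of $\hat z$ is $J_t$ times the density of $z$, except that
$$
K(z_{t-1},z_t)\,K(z_{t+\ell-1},z_{t+\ell})\qquad\text{is replaced by}\qquad K(z_{t-1},z_{t+\ell})\,K(z_{t+\ell-1},z_t).
$$
Write $z_{t+\ell}=z_t+u$ with $|u|\le h$. The two products differ by at most
$$
\|g\|_\infty\,|K(z_{t-1},z_t+u)-K(z_{t-1},z_t)|+Ch\,K(z_{t-1},z_t).
$$
Bound $\psi$, $J_t$ and $F$ by constants. The variables after time $t+\ell$, and those strictly between $t$ and $t+\ell$, then integrate to one. Integration over $z_t$ gives at most $Ch$, as $g'\in L^1$. Finally, integrate $u$ against $\Delta_h$ and integrate out the earlier variables. This proves (13).

*Averaging.* Define
$$
B_\ell=\frac1{m\ell}\sum_{t=2}^{m+1}\sum_{u=1}^\ell w(y_u,x_t),\qquad A_\ell=\frac1m\sum_{t=2}^{m+1}w(z_t,z_{t+\ell})J_t .
$$
Averaging (13) over $t$ and over the rotations of the loop gives $|\mathbb E[F(x,y)B_\ell]-\mathbb E[F(z)A_\ell]|\le Ch/\delta$. The same path $z$ serves for all $\ell$. Hence, for any constant $\kappa>0$ and non-negative weights with sum at most one,
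$$
\kappa\,\Big\|\sum_\ell v_\ell D_{s,\ell}\Big\|\le\frac{Ch}\delta+\sum_\ell v_\ell\,\mathbb E|B_\ell-\kappa|+\mathbb E\Big|\sum_\ell v_\ell(A_\ell-\kappa)\Big|. \tag{14}
$$

The function $\varphi=\ell^{-1}\sum_uw(y_u,\cdot)$ satisfies $\|\varphi\|_1\le C$ and $\mathbb E\|\varphi\|_2^2\le C(1+1/(h\ell))$. For the latter bound, the diagonal terms contribute $C/(h\ell)$, and the others are controlled by the bounded two-dimensional marginals. Lemma 1 with $L_t=t-1$ gives
$$
\mathbb E\Big|B_\ell-\frac1\ell\sum_u\chi(y_u)\Big|\le C\big(h+n^{-1/2}+(nh\ell)^{-1/2}\big). \tag{15}
$$

*Part (i).* Use (14) for the single length $\ell$, with $\kappa=1$ and $h=\sqrt{\delta/n}$. Then $h/\delta\to0$ and $nh\to\infty$. By (15),
$$
\mathbb E|B_\ell-1|\le1-\mathbb E\chi(y_1)+o(1).
$$

In $A_\ell$, replace each summand by its conditional expectation given $z_1,\dots,z_{t+\ell-1}$. By orthogonality of martingale differences, this costs $O((nh)^{-1/2})$. The conditional expectation equals
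$$
\psi(z_t)\,J_t\,K(z_{t+\ell-1},z_t)+O(h).
$$
The main term is bounded, and by (12) its stationary mean is $\mathbb E\chi(y_1)$. The ergodic theorem applies, since the law of $z_2$ is absolutely continuous with respect to $\mu$. Thus $A_\ell\to\mathbb E\chi(y_1)$ in $L^1$, uniformly in $m\ge\eta n$.

We obtain $\limsup\|D_{s,\ell}\|\le2(1-\mathbb E\chi(y_1))$, uniformly in $s$. Now let $\chi$ increase to one.

*Part (ii).* Fix $\chi$, and take $\kappa=\bar\chi$ and $h=L^{-1/3}/n$. Then $h/\delta$ and the right hand side of (15) are at most $CL^{-1/3}$.

Let $x'$ be the path started at $x_1$ and driven by the innovations of the loop. By contraction,
$$
\sum_u|y_u-x'_u|\le(1-\rho)^{-2}|x'_{\ell+1}-x_1|,
$$
and the right hand side has bounded expectation. Lemma 1, applied to $\chi$ along $x'$, gives $\mathbb E|\ell^{-1}\sum_u\chi(y_u)-\bar\chi|\le C\ell^{-1/2}$. Hence $\mathbb E|B_\ell-\bar\chi|\le CL^{-1/3}$.

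In $\sum_\ell v_\ell A_\ell$ we replace $J_t$ by one, at a cost of $C\rho^L$. Collecting terms by the later of the two times turns this sum into
$$
\frac1n\sum_{t=L+2}^{s+1}\varphi_t(z_t),\qquad\text{where}\qquad\varphi_t=\sum_{\ell\le t-2}\frac{nv_\ell}{s-\ell}\,w(z_{t-\ell},\cdot).
$$
The function $\varphi_t$ is determined by $z_1,\dots,z_{t-L}$, and its coefficients are at most $1/(\eta L)$. As before, $\|\varphi_t\|_1\le C$ and $\mathbb E\|\varphi_t\|_2^2\le C(1+1/(hL))$. By Lemma 1 the sum equals
$$
\sum_\ell\frac{v_\ell}{s-\ell}\sum_{t=2}^{s-\ell+1}\chi(z_t),
$$
up to an error in $L^1$ of order $n^{-1/2}+(nhL)^{-1/2}+\rho^L+h$, which is $O(L^{-1/3})$. Again by Lemma 1, each of the averages of $\chi$ is within $Cn^{-1/2}$ of $\bar\chi$ in $L^1$. The claim follows from (14). ∎

### C.3 Proof of Theorem 3

**The case $n\delta\to\infty$.** Let $\tilde H_n$ be the law of the inventory of the looped archive. By Theorem 1, it suffices to show that $\|\tilde H_n-H_n\|\to0$.

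Let $Q_j$ be the law of the inventory of all the loops following a cut at $n-j$, with $Q_0$ the law of the empty inventory. Put $X_m=H_m*Q_{n-m}$. Then $\tilde H_n=\mathbb EX_{s_0}$ and $X_n=H_n$. For $m<n$,
$$
X_m=\frac1{n-m}\sum_{s=m+1}^n\big(X_s+D_{s,s-m}*Q_{n-s}\big).
$$
The first cut at or after $m$ is uniform on $\{m,\dots,n\}$, so $m$ is a cut with probability $1/(n-m+1)$. Telescoping along the cuts gives
$$
\tilde H_n-H_n=\sum_{s=1}^n\Big(\sum_{\ell=1}^sc_{n-s+\ell}\,D_{s,\ell}\Big)*Q_{n-s},\qquad c_i=\frac1{i(i+1)} .
$$
Convolution with a probability measure does not increase the norm. Fix $\eta<1/2$ and a power of two $L_0$, and split the terms into three groups.

1. The terms with $s-\ell<\eta n$ have total weight $\sum_{m<\eta n}(n-m+1)^{-1}\le2\eta+2/n$, and each has norm at most two.
2. Among the others, those with a given $\ell<L_0$ have total weight at most $1/\ell$. Their contribution tends to zero by Lemma 2(i).
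3. Group the remaining terms into dyadic ranges $L\le\ell<2L$ with $L\ge L_0$. For each $s$, apply Lemma 2(ii) with $v_\ell=c_{n-s+\ell}/(Lc_{n-s+L})$. Since $\sum_sLc_{n-s+L}\le1$, the range contributes at most $C_\eta L^{-1/3}$.

Therefore $\limsup\|\tilde H_n-H_n\|\le4\eta+C_\eta L_0^{-1/3}$. Let $L_0\to\infty$, and then $\eta\to0$.

**The case $n\delta\to0$.** For any marked record $\mathbf r=(r_i)$, let $\xi(\mathbf r)$ be the solution of (8). Rounding the record changes $\xi$ by at most $\delta/(1-\rho)$. It thus changes each difference $b(\xi_i)+r_i-\xi_j$ by at most $\epsilon=2\delta/(1-\rho)$.

Fix $L$. Let $B$ be the set of records for which there are distinct places $i_1,\dots,i_\ell$, with $1\le\ell\le L$ and none of them carrying $\star$, such that
$$
|b(\xi_{i_u})+r_{i_u}-\xi_{i_{u+1}}|\le\epsilon\qquad(u=1,\dots,\ell;\ i_{\ell+1}=i_1).
$$
If the looped archive has a loop of length at most $L$, its rounded record lies in $B$. The cycle of the label $0$ has length at most $L$ with probability tending to zero. Theorem 1 and the remarks following it therefore give
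$$
\liminf\mathbb P([\mathbf R_n^\star]_\delta\in B)\ge1-1/L .
$$

If $[\mathbf Z_n^\star]_\delta\in B$, there are distinct times $k_1,\dots,k_\ell\le n$ with $|x_{k_u+1}-x_{k_{u+1}}|\le2\epsilon$ cyclically. Suppose that the set of these times consists of $j$ maximal runs of consecutive integers. There are at most $C_Ln^j$ such choices.

If $k_u$ ends a run, then $k_u+1$ lies outside the set while $k_{u+1}$ lies in it. The $j$ pairs $\{k_u+1,k_{u+1}\}$ obtained in this way are disjoint. The later state in each pair has a conditional density bounded by $\|g\|_\infty$ given the past, so these $j$ constraints hold with probability at most $(C\delta)^j$. Consequently
$$
\mathbb P([\mathbf Z_n^\star]_\delta\in B)\le C_L\sum_{j=1}^L(n\delta)^j\to0 .
$$
Since $L$ is arbitrary, the distance tends to one.

**The unrounded record.** Given the set of values of the innovations, $\mathbf R_n$ is uniform on their $n!$ arrangements, and $\mathbf Z_n$ is almost surely a function of $\mathbf R_n$. Let $\mathcal N$ be the number of arrangements with the same sorted record as the actual one. Then
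$$
d_{TV}(\mathbf Z_n,\mathbf R_n)=\mathbb E(1-1/\mathcal N)\ge\tfrac12\,\mathbb P(\mathcal N\ge2).
$$

Put $\epsilon=\eta/n$ for a small fixed $\eta$. For $k\in[n/5,2n/5]$ and $l\in[3n/5,4n/5]$, consider the event
$$
E_{kl}=\{x_{n+1}+\epsilon/2<x_k<x_l\le x_{n+1}+\epsilon\}.
$$
By (11), the joint density of these three states is bounded below on $[0,2]^3$ for large $n$. Hence $\mathbb P(E_{kl})\ge c\epsilon^2$.

Run the recursion with the innovations in the order
$$
R_1,\dots,R_{k-1},\quad R_l,\dots,R_n,\quad R_k,\dots,R_{l-1},
$$
and let $x'_t$ be the state at which $R_t$ is now applied. On $E_{kl}$ we have $x'_l=x_k$ and $|x'_k-x_{n+1}|\le\rho^{n+1-l}\epsilon$. Thus $x'_k<x'_l$ for large $n$. Moreover $|x'_t-x_t|\le\epsilon_t$, where
$$
\epsilon_t=0\quad(t<k),\qquad\epsilon_t=2\epsilon\rho^{t-k}\quad(k\le t<l),\qquad\epsilon_t=2\epsilon\rho^{t-l}\quad(l\le t\le n).
$$

Let $E'_{kl}\subset E_{kl}$ be the event that, in addition, $|x_t-x_u|>\epsilon_t+\epsilon_u$ for every pair of distinct $t,u\le n$ other than $\{k,l\}$. On $E'_{kl}$ both arrangements have the same sorted record, so $\mathcal N\ge2$. Also, $x_k$ and $x_l$ are then the two states immediately above $x_{n+1}$, so the events $E'_{kl}$ are disjoint.

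We bound $\mathbb P(E_{kl}\setminus E'_{kl})$ using the bounded conditional densities. A pair disjoint from $\{k,l\}$ contributes at most $C\epsilon^2(\epsilon_t+\epsilon_u)$. Each of the at most $2n$ other pairs puts four states within $5\epsilon$ of each other and contributes at most $C\epsilon^3$. Since $\sum_t\epsilon_t\le C\epsilon$, the total is at most $Cn\epsilon^3=C\eta\epsilon^2$.

For small $\eta$ we thus have $\mathbb P(E'_{kl})\ge c\epsilon^2/2$. Summing over $k$ and $l$ shows that $\mathbb P(\mathcal N\ge2)$ is at least a constant multiple of $\eta^2$ for all large $n$. This proves (7). ∎
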